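# Stochastic Estimators for Spectral Sums of Tensors

Claude

*Autonomous unpublished manuscript*

## Abstract

A tensor of order $N$ and dimension $d$ has $d(N-1)^{d-1}$ eigenvalues, and its trace is their normalized sum. Verma, Pratap and Kang recently showed how to estimate the trace from tensor-vector queries. We ask which other spectral sums can be estimated in their model. We give an unbiased estimator of the sum of the $k$-th powers of the eigenvalues that uses at most $N^2k^2$ queries, whatever the dimension. For $N=2$ it is Hutchinson's estimator with random phases. It yields polynomial-time approximations of the normalized determinant (resultant) of tensors near the identity, and of the Estrada index of hypergraphs of logarithmic degree. We then answer the question for tensors of bounded $\ell_\infty$ operator norm. The eigenvalue average of a continuous, conjugation-symmetric function can be estimated with a number of queries independent of $d$ if the function is harmonic, and needs $\Omega(d/\log d)$ queries otherwise.

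## 1. Introduction

A main use of stochastic trace estimation is to compute spectral sums $\sum_j\varphi(\lambda_j)$ of a matrix. Triangle counts, the Estrada index and the log-determinant correspond to $\varphi(z)=z^3$, $e^z$ and $\log z$. After polynomial approximation, all of them reduce to the following fact, where $*$ is the entrywise product.

**Theorem 1 (Matrix estimator [2, 3, 4]).** *Let $\mathbf A\in\mathbb R^{d\times d}$, and let $\mathbf g$ have independent entries uniform on the complex unit circle. Then $\bar{\mathbf g}*\mathbf A^k\mathbf g$ is an unbiased estimator of the diagonal of $\mathbf A^k$, and the sum of its entries is an unbiased estimator of $\sum_j\lambda_j^k$.*

Verma, Pratap and Kang [1] extended the case $k=1$ to a real tensor $\mathcal A$ of order $N$. Put $m=N-1$. In their model, a query submits $m$ real vectors and receives $\mathcal A\bar\times_1\mathbf v^{(1)}\cdots\bar\times_m\mathbf v^{(m)}\in\mathbb R^d$. In particular, one query evaluates the map
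$$F_i(\mathbf x)=\sum_{j_1,\dots,j_m}a_{j_1,\dots,j_m,i}\,x_{j_1}\cdots x_{j_m},\qquad i\in[d].$$

A number $\lambda$ is an eigenvalue of $\mathcal A$ if $F(\mathbf x)=\lambda\mathbf x^{[m]}$ for some complex $\mathbf x\neq\mathbf 0$, where $\mathbf x^{[m]}$ is the entrywise power [5, 6]. Counted with multiplicity, there are $dm^{d-1}$ eigenvalues $\lambda_j$. We write
$$\operatorname{tr}\varphi(\mathcal A)=\frac1{m^{d-1}}\sum_j\varphi(\lambda_j),\qquad \operatorname{tr}_k(\mathcal A)=\frac1{m^{d-1}}\sum_j\lambda_j^k .$$
Then $\operatorname{tr}_1(\mathcal A)=\sum_ia_{i,\dots,i}$ is the trace estimated in [1]; see [7]. The determinant of a tensor [7] and the Estrada index of a hypergraph [8] involve all the $\operatorname{tr}_k$.

This raises the question: **which spectral sums of a tensor can be estimated with few queries?** Theorem 1 does not carry over directly. There are exponentially many eigenvalues, and for $N\ge3$ the $k$-fold composition of $F$ does not even have degree $k$ in the entries of $\mathcal A$.

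We measure size by the norm
$$\|\mathcal A\|=\max\{\|F(\mathbf x)\|_\infty:\mathbf x\in\mathbb C^d,\ \|\mathbf x\|_\infty\le1\}.$$
It bounds every $|\lambda_j|$ and is at most $\max_i\sum|a_{j_1,\dots,j_m,i}|$. For a hypergraph it is the maximum degree. Throughout, $R>0$ is an upper bound on $\|\mathcal A\|$. Our contributions are the following.

• **Contribution 1:** We give diagonal and trace estimators for every power $k$.

**Definition 2.** Let the *probe* $\mathbf g$ be as in Theorem 1. Let $\mathbf x(t)$ be the formal power series with
$$\mathbf x(t)^{[m]}=\mathbf g^{[m]}+tF(\mathbf x(t)),\qquad \mathbf x(0)=\mathbf g. \tag{1}$$
Writing $[t^j]$ for the coefficient of $t^j$, define for $k\ge1$
$$\mathbf y^{(k)}=\mathbf g^{[-m]}*[t^{k-1}]F(\mathbf x(t)),\qquad X_k=\sum_iy^{(k)}_i .$$

Theorems 11 and 12 show that $E[X_k]=\operatorname{tr}_k(\mathcal A)$, that $|X_k|\le d(2R)^k$, and that $N^2k^2$ queries suffice. For symmetric tensors, a single probe already has error $O(Nk(2R)^k\sqrt d)$. Corollaries 13 and 14 treat analytic spectral sums and the determinant.

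• **Contribution 2:** For nonnegative symmetric tensors, which include hypergraphs, a second estimator avoids the factor $2^k$.

**Definition 3.** A *draw* at $i\in[d]$ returns $(j_1,\dots,j_m)$ with probability $a_{j_1,\dots,j_m,i}/R$, and fails with the remaining probability. Give each index an empty queue, and start a walk at a uniformly random index. To take a step from $i$, refill the queue of $i$ by a draw if it is empty, then remove its first element and move there. Put $W_k=1$ if the walk completes $mk$ steps using $k$ draws, none of which fails, and ends where it started. Otherwise put $W_k=0$.

Theorem 15 shows that $E[W_k]=\operatorname{tr}_k(\mathcal A)/(dR^k)$ and that $mk$ queries suffice.

• **Contribution 3:** We characterize the spectral sums that have dimension-free estimators. The spectrum of a real tensor is closed under conjugation, so nothing is lost by assuming $\varphi(\bar z)=\varphi(z)$.

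**Theorem 4.** *Fix $N\ge2$ and a continuous real function $\varphi$ on the closed unit disc with $\varphi(\bar z)=\varphi(z)$. Consider estimating $\operatorname{tr}\varphi(\mathcal A)$ within $\epsilon d$, with probability at least $2/3$, for every real order-$N$ tensor with $\|\mathcal A\|\le1$.*

1. *If $\varphi$ is harmonic in the open disc, then for every $\epsilon>0$ a number of queries independent of $d$ suffices.*
2. *Otherwise, for some $\epsilon>0$, every adaptive randomized algorithm needs $\Omega(d/\log d)$ queries.*

**Organization of the paper:** Sections 2 and 3 cover earlier work and the results we quote. Section 4 analyses the estimators, Section 5 proves Theorem 4, and Section 6 lists open questions.

## 2. Related Work

Hutchinson [2] and Bekas, Kokiopoulou and Saad [3] gave the trace and diagonal estimators for matrices, and Iitaka and Ebisuzaki [4] studied random phases. Their use for spectral sums is developed in [9, 10], and [11] treats the spectral density of normal matrices. For tensors, [1] covers $k=1$. Our $\mathbf y^{(1)}$ is their diagonal estimator with one phase vector in all modes and the outer factor conjugated.

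Earlier methods for $\operatorname{tr}_k$ are exact formulas in the entries. Morozov and Shakirov [12] expressed it as a sum over closed walks of length $mk$. This was developed by Hu et al. [7], Shao, Qi and Hu [13], and Clark and Cooper [14], and recent work still relies on it [15]. On a dense tensor the sum has $d^{mk}$ terms. Truncating a Taylor series, as Barvinok does for permanents [16], therefore gives quasi-polynomial time for the determinant problem that Corollary 14 solves in polynomial time. We know of no earlier estimator of $\operatorname{tr}_k$ for $k\geq2$ and $N\ge3$ whose query count is independent of $d$.

The closest idea to ours is in [17], where Poisson's formula is turned into contour integrals for the logarithm of the resultant. Lemma 9 is also a consequence of Poisson's formula, in the spirit of the nonlinear Cramer rule of [18]. The new step is to sample one uniformly random root of a system with a random right-hand side.

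Definition 3 combines the formula of [12] with the BEST theorem, as [14] does. For graphs it is the return-probability estimator of Cohen-Steiner et al. [19].

Lower bounds for spectral sums of symmetric matrices appear in [20, 21]. Ours uses rotational invariance, as do [20, 22], together with the classical sensitivity of a Jordan block to its corner entry [23].

## 3. Preliminaries

We work in exact arithmetic. The identity tensor $\mathcal I$ is the diagonal tensor whose map is $\mathbf x\mapsto\mathbf x^{[m]}$. A tensor is symmetric if its entries are invariant under all permutations of the indices. The adjacency tensor of an $N$-uniform hypergraph has entry $1/m!$ at every ordering of every edge. Its Estrada index is $\sum_je^{\lambda_j}$.

For a system $\mathbf f$ of $d$ forms of degree $m$ in $d$ variables, the resultant $\operatorname{Res}(\mathbf f)$ is a polynomial in the coefficients. It vanishes exactly when $\mathbf f$ has a nonzero root, and $\operatorname{Res}(\mathbf x^{[m]})=1$.

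**Theorem 5 (Resultants [24, Ch. 3], [25]).**

*(a) For every $d\times d$ matrix $\mathbf B$, $\operatorname{Res}(\mathbf B\mathbf f)=\det(\mathbf B)^{m^{d-1}}\operatorname{Res}(\mathbf f)$.*

*(b) (Poisson's formula.) Let $p_1,\dots,p_{d+1}$ be forms of degree $m$ in $(\mathbf x,x_{d+1})$, and let $f_i=p_i(\mathbf x,0)$ for $i\le d$. If $\operatorname{Res}(\mathbf f)\ne0$, then $p_1(\mathbf x,1)=\dots=p_d(\mathbf x,1)=0$ has $m^d$ solutions counted with multiplicity, and*
$$\operatorname{Res}(p_1,\dots,p_{d+1})=\operatorname{Res}(\mathbf f)^m\prod_{\text{solutions }\mathbf x}p_{d+1}(\mathbf x,1).$$

The determinant of $\mathcal A$ is $\operatorname{Res}(F)$. The eigenvalues, with their multiplicities, are the roots of the monic polynomial $\det(\lambda\mathcal I-\mathcal A)$. Hence, for $|t|R<1$,
$$\det(\mathcal I-t\mathcal A)=\prod_j(1-t\lambda_j),\qquad \frac{\log\det(\mathcal I-t\mathcal A)}{m^{d-1}}=-\sum_{k\ge1}\frac{\operatorname{tr}_k(\mathcal A)}k\,t^k. \tag{2}$$

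**Definition 6 ($k$-th diagonal).** Each $\operatorname{tr}_k$ is a polynomial in the entries. We put
$$\operatorname{diag}_k(\mathcal A)_i=\frac1{k+1}\,\frac{\partial\operatorname{tr}_{k+1}(\mathcal A)}{\partial a_{i,\dots,i}} .$$

For a matrix this is $(\mathbf A^k)_{ii}$. Adding $s\mathcal I$ shifts every eigenvalue by $s$, so
$$\sum_i\operatorname{diag}_k(\mathcal A)_i=\operatorname{tr}_k(\mathcal A). \tag{3}$$

**Theorem 7 (Trace formula [12, 7]).** *Let $\mathbf Z=(z_{ij})$ be a matrix of indeterminates, and let $\partial_i=(\partial/\partial z_{i1},\dots,\partial/\partial z_{id})$. Then*
$$\operatorname{tr}_k(\mathcal A)=\sum_{k_1+\dots+k_d=k}\ \prod_{i=1}^d\frac{F_i(\partial_i)^{k_i}}{(mk_i)!}\ \operatorname{tr}(\mathbf Z^{mk}).$$

**Lemma 8 ([26]).** *Let $p\le n$. With probability at least $1-2e^{-s^2/2}$, all singular values of an $n\times p$ standard Gaussian matrix are within $\sqrt p+s$ of $\sqrt n$.*

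## 4. The estimators and their analysis

### 4.1. Intuition

For a matrix, the diagonal of the resolvent is estimated by solving $(\mathbf I-t\mathbf A)\mathbf x=\mathbf b$ for a random $\mathbf b$ and correlating $\mathbf x$ with $\mathbf b$. For a tensor, the system
$$\mathbf x^{[m]}-tF(\mathbf x)=\mathbf b \tag{4}$$
is nonlinear and has $m^d$ solutions. Two facts save the method. First, the average of $\mathbf x^{[m]}$ over all solutions is still a *linear* function of $\mathbf b$, and the matrix of that function acts as a resolvent. Second, for small $t$ there is exactly one solution near each entrywise $m$-th root $\mathbf g$ of $\mathbf b$. A random probe thus selects both a random right-hand side and a uniformly random solution.

As an example, take the hypergraph with the single edge $\{1,2,3\}$. Its eigenvalues are $0$ and the cube roots of unity, each with multiplicity three [8], so $\operatorname{tr}_3=9/4$. Put $w_i=g_1g_2g_3/g_i^3$, so that $w_1w_2w_3=1$. Expanding (1) gives
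$$y_1^{(3)}=\tfrac34w_1w_2w_3+\tfrac14w_1^2(w_2+w_3)-\tfrac18w_1(w_2^2+w_3^2).$$
Its mean is $3/4$, and so $E[X_3]=9/4$.

### 4.2. Diagonal estimator

The first lemma extends the identity $\det(\mathbf M+s\mathbf b\mathbf c^T)=\det(\mathbf M)(1+s\mathbf c^T\mathbf M^{-1}\mathbf b)$.

**Lemma 9.** *Let $\operatorname{Res}(\mathbf f)\neq0$, let $h$ be a form of degree $m$, and let $\mathbf b\in\mathbb C^d$. For all small $s$,*
$$\prod_{\mathbf f(\mathbf x)=\mathbf b}\bigl(1+sh(\mathbf x)\bigr)=\left(\frac{\operatorname{Res}(\mathbf f+sh\,\mathbf b)}{\operatorname{Res}(\mathbf f)}\right)^m. \tag{5}$$
*Consequently, the average of $\mathbf x^{[m]}$ over the $m^d$ solutions of $\mathbf f(\mathbf x)=\mathbf b$ equals $\mathbf G\mathbf b$, where*
$$G_{ij}=m^{1-d}\,\frac{\partial}{\partial s}\log\operatorname{Res}(\mathbf f+sx_i^m\mathbf e_j)\Big|_{s=0}.$$

*Proof.* Consider the forms $p_i=f_i-b_ix_{d+1}^m$ for $i\le d$, and $p_{d+1}=x_{d+1}^m+sh$. By Theorem 5(b), their resultant is $\operatorname{Res}(\mathbf f)^m$ times the left side of (5).

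By Theorem 5(a), adding $b_ip_{d+1}$ to $p_i$ for each $i\le d$ leaves the resultant unchanged. The first $d$ forms become $\mathbf f+sh\,\mathbf b$. They do not involve $x_{d+1}$, and for small $s$ their only common zero is $\mathbf x=\mathbf 0$. Since $p_{d+1}(\mathbf 0,1)=1$, Theorem 5(b) now gives the value $\operatorname{Res}(\mathbf f+sh\,\mathbf b)^m$. This proves (5).

Take $h=x_i^m$ and differentiate (5) at $s=0$. The left side gives the sum of $x_i^m$ over the solutions. By the chain rule, the right side gives $m^d\sum_jG_{ij}b_j$. ∎

Comparing coefficients of $t^j$ in (1) expresses $m\,\mathbf g^{[m-1]}*[t^j]\mathbf x$ through earlier coefficients. So $\mathbf x(t)$ exists and is unique for every $\mathbf g$ with nonzero entries, and $\mathbf y^{(k)}$ is a Laurent polynomial in $\mathbf g$.

**Lemma 10.** *Let $\mathbf g$ have nonzero entries, and put $\kappa=\max_i|g_i|^m/\min_i|g_i|^m$. For $|t|<1/(2R\kappa)$, the series $\mathbf u=\sum_{k\ge1}\mathbf y^{(k)}t^k$ converges, $\|\mathbf u\|_\infty<1$, and*
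$$\mathbf x(t)=\mathbf g*(\mathbf 1+\mathbf u)^{[1/m]}$$
*with the principal branch. Moreover, $\mathbf u$ is jointly holomorphic in $(t,\mathbf g)$ on this domain.*

*Proof.* For $\|\mathbf u\|_\infty<1$ define
$$\Psi(\mathbf u)=t\,\mathbf g^{[-m]}*F\bigl(\mathbf g*(\mathbf 1+\mathbf u)^{[1/m]}\bigr).$$
Since $\|F(\mathbf x)\|_\infty\le R\|\mathbf x\|_\infty^m$, we have $\|\Psi(\mathbf u)\|_\infty\le2R\kappa|t|<1$. The iterates $\mathbf u_0=\mathbf 0$, $\mathbf u_{n+1}=\Psi(\mathbf u_n)$ are therefore holomorphic in $(t,\mathbf g)$ and bounded by $1$.

By induction, $\mathbf u_{n+1}-\mathbf u_n$ vanishes to order $n+1$ at $t=0$. The Schwarz lemma gives $\|\mathbf u_{n+1}-\mathbf u_n\|_\infty\le2(2R\kappa|t|)^{n+1}$. So the iterates converge locally uniformly to a holomorphic fixed point $\mathbf u$ with $\|\mathbf u\|_\infty\le 2R\kappa|t|$.

The function $\mathbf g*(\mathbf 1+\mathbf u)^{[1/m]}$ satisfies (1), so its Taylor series is $\mathbf x(t)$. The equation $\mathbf u=t\,\mathbf g^{[-m]}*F(\mathbf x(t))$ identifies the coefficients of $\mathbf u$. ∎

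**Theorem 11.** *For every tensor with $\|\mathcal A\|\le R$ and every $k\ge1$,*
$$E[\mathbf y^{(k)}]=\operatorname{diag}_k(\mathcal A).$$
*For every probe and every $i$,*
$$\sum_{k\ge1}\frac{|y_i^{(k)}|^2}{(2R)^{2k}}\le1. \tag{6}$$
*The vectors $\mathbf y^{(1)},\dots,\mathbf y^{(k)}$ can all be computed with $N^2k^2$ real queries and $d\cdot\mathrm{poly}(N,k)$ further operations.*

*Proof.* A probe has $\kappa=1$, so (6) follows from Lemma 10 and Parseval's identity.

We next compute the mean. Fix $0<|t|<1/(2R)$ and put $\mathbf f=\mathbf x^{[m]}-tF$. By (2), $\operatorname{Res}(\mathbf f)\ne0$. Condition on $\mathbf b=\mathbf g^{[m]}$. Then $\mathbf g$ is uniform over the $m^d$ entrywise roots of $\mathbf b$, and each root gives a solution $\mathbf x(t)$ of (4).

These solutions are distinct. Indeed, $|\arg(x_i(t)/g_i)|<\pi/(2m)$ by Lemma 10, while two different $m$-th roots of $b_i$ are at angle at least $2\pi/m$. By Theorem 5(b), they are all the solutions, and each is simple. Lemma 9 therefore gives
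$$E\bigl[\mathbf x(t)^{[m]}\mid\mathbf b\bigr]=\mathbf G\mathbf b .$$
Since $1+u_i=\bar b_i\,x_i(t)^m$ and $E[\bar b_ib_j]=\delta_{ij}$, we obtain $1+E[u_i]=G_{ii}$.

Adding $sx_i^m\mathbf e_i$ to $\mathbf f$ is the same as subtracting $s/t$ from $a_{i,\dots,i}$. The series (2) converges locally uniformly in the complex entries of the tensor, so it can be differentiated term by term. This gives
$$G_{ii}=\sum_{k\ge0}\operatorname{diag}_k(\mathcal A)_i\,t^k.$$
By (6), we may also take the expectation of $u_i$ term by term. Comparing coefficients proves unbiasedness.

Finally, we count queries. The coefficient $[t^j]F(\mathbf x(t))$ depends only on the truncation of $\mathbf x(t)$ to degree $j$, and it determines the next coefficient of $\mathbf x(t)$. Applying $F$ to that truncation gives a polynomial of degree at most $mj$, which we interpolate from $mj+1$ values. Each value has the form $F(\mathbf p+\mathrm i\mathbf q)$ with $\mathbf p,\mathbf q$ real. We interpolate it from $F(\mathbf p+s\mathbf q)$ at $N$ real values of $s$. The total is $N\sum_{j<k}(mj+1)\le N^2k^2$ queries. All other operations act on each coordinate separately. ∎

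### 4.3. Trace estimator

**Theorem 12.** *For every tensor with $\|\mathcal A\|\le R$,*
$$E[X_k]=\operatorname{tr}_k(\mathcal A)\qquad\text{and}\qquad|X_k|\le d(2R)^k .$$
*If $\mathcal A$ is symmetric, then changing one entry of the probe changes $X_k$ by at most $70mk(2R)^k$. In that case the mean $\hat X$ of $\operatorname{Re}X_k$ over $K$ independent probes satisfies, with probability at least $1-\delta$,*
$$|\hat X-\operatorname{tr}_k(\mathcal A)|\le50\,mk(2R)^k\sqrt{\frac{d\log(2/\delta)}K}.$$

*Proof.* The first two claims follow from Theorem 11 and (3).

Let $\mathcal A$ be symmetric. We first bound the effect of all probe entries on one coordinate of $\mathbf u$. Symmetry then turns this into a bound on the effect of one probe entry on all coordinates.

Write $g_l=e^{\mathrm i\theta_l/m}$, $b_l=e^{\mathrm i\theta_l}$ and $D_l=\partial/\partial\theta_l$. Fix a real $\boldsymbol\theta$, a number $\sigma>0$, and $|t|<e^{-2\sigma}/(2R)$. Let $\boldsymbol\zeta$ have entries of modulus one. For complex $|w|<1$, the point $\boldsymbol\theta+\sigma w\boldsymbol\zeta$ has $\kappa\le e^{2\sigma}$. By Lemma 10, $w\mapsto u_j(t,\boldsymbol\theta+\sigma w\boldsymbol\zeta)$ maps the unit disc into itself. Choose $\boldsymbol\zeta$ to align the phases of the derivatives. The Schwarz–Pick lemma gives
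$$\sigma\sum_l|D_lu_j|\le1-|u_j|^2\le2|1+u_j|. \tag{7}$$

Let $\mathbf H$ be the Jacobian of $\mathbf x^{[m]}-tF(\mathbf x)$ at $\mathbf x(t)$. It is symmetric because $\mathcal A$ is. Differentiating (4) gives $\mathbf H\,D_j\mathbf x=\mathrm ib_j\mathbf e_j$ for every $j$. So $\mathbf H$ is invertible, and the symmetry of $\mathbf H^{-1}$ gives $|D_jx_l|=|D_lx_j|$. For $l\ne j$, substituting $x_l=g_l(1+u_l)^{1/m}$ yields
$$|D_ju_l|=\left|\frac{1+u_l}{1+u_j}\right|^{1-1/m}|D_lu_j| .$$
This holds trivially for $l=j$. Using $|1+u_l|\le2$ and (7),
$$\sum_l|D_ju_l|\le2^{1-1/m}\cdot\frac2\sigma\,|1+u_j|^{1/m}\le\frac4\sigma .$$

Take $\sigma=1/(2k)$. Cauchy's estimate in $t$ gives $|D_jX_k|\le8ek(2R)^k$. Any value of $g_j$ can be reached by moving $\theta_j$ by at most $\pi m$, and $8\pi e<70$. The last claim is McDiarmid's inequality applied to the $dK$ probe entries. ∎

**Corollary 13 (Analytic spectral sums).** *Let $\varphi(z)=\sum c_kz^k$ have real coefficients and satisfy $|\varphi|\le M$ on $|z|<r$, where $\alpha=R/r<1$. For $\epsilon,\delta\in(0,1)$ put*
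$$L=\left\lceil\frac{\log\frac2{\epsilon(1-\alpha)}}{\log(1/\alpha)}\right\rceil,\qquad K=\left\lceil\frac{8\max(1,2\alpha)^{2L}\log(2/\delta)}{\epsilon^2}\right\rceil .$$
*With probability at least $1-\delta$, the mean of $c_0d+\sum_{k=1}^Lc_k\operatorname{Re}X_k$ over $K$ probes is within $\epsilon Md$ of $\operatorname{tr}\varphi(\mathcal A)$.*

*The number of queries is at most $N^2L^2K$. This is polynomial in $1/\epsilon$ for every fixed $\alpha<1$, and it is $O(N^2\epsilon^{-2}\log^2(2/\epsilon)\log(2/\delta))$ for $\alpha\le1/2$.*

*Proof.* Parseval's identity gives $\sum c_k^2r^{2k}\le M^2$. Since $|\operatorname{tr}_k(\mathcal A)|\le dR^k$, the bias is at most $Md\alpha^{L+1}/(1-\alpha)\le\epsilon Md/2$. By (6) and Cauchy–Schwarz,
$$\Big|\sum_{k=1}^Lc_kX_k\Big|\le d\Big(\sum_{k=1}^Lc_k^2(2R)^{2k}\Big)^{1/2}\le Md\max(1,2\alpha)^L .$$
Hoeffding's inequality bounds the sampling error by $\epsilon Md/2$. ∎

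**Corollary 14 (Determinant).** *Fix $R<1$. If $\|\mathcal A\|\le R$, then $\det(\mathcal I-\mathcal A)^{1/m^{d-1}}$ can be approximated within a factor $e^{\pm\epsilon}$, with probability at least $1-\delta$, using $\mathrm{poly}(N,d,1/\epsilon)\log(2/\delta)$ queries and operations.*

*Proof.* Apply Corollary 13 to $\log(1-z)$ with $r=(1+R)/2$ and accuracy $\epsilon/(Md)$. ∎

The root makes the determinant homogeneous of degree $d$, as it is for matrices.

Beyond the threshold $1$ the problem is hard, by the standard reduction from Partition (see [27]). The quadrics $x_i^2-x_d^2$ for $i<d$ and $(\sum_iw_ix_i)^2$ have a common nonzero root exactly when some signed sum of the $w_i$ vanishes. Scale them by a small constant and write them as $\mathbf x^{[2]}-F$. This shows that, for every $\gamma>0$, deciding whether $\det(\mathcal I-\mathcal A)=0$ is NP-hard for $N=3$ and $\|\mathcal A\|\le1+\gamma$.

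### 4.4. Estimator for nonnegative tensors

For a nonnegative tensor, $\|\mathcal A\|=\max_iF_i(\mathbf 1)$, so the draws in Definition 3 are well defined.

**Theorem 15.** *Let $\mathcal A$ be nonnegative and symmetric, with $\|\mathcal A\|\le R$. Then $E[W_k]=\operatorname{tr}_k(\mathcal A)/(dR^k)$, and $W_k$ can be sampled with at most $mk$ queries.*

*Proof.* We sample a draw at $i$ one index at a time. By symmetry, the query $(\mathbf e_i,\mathbf e_{j_1},\dots,\mathbf e_{j_{s-1}},\mathbf 1,\dots,\mathbf 1)$ returns the weights of $j_s$. So a draw costs $m$ queries, and we never need more than $k$ draws.

Fix the starting index $r$ and numbers $k_1+\dots+k_d=k$. Make the first $k_i$ draws at each $i$ in advance, and concatenate them into a list of length $mk_i$. We have $W_k=1$ with exactly $k_i$ draws at each $i$ if and only if none of these draws fails and the lists record the successive exits of a closed walk from $r$.

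By the last-exit characterization of Euler tours [28], the lists record such a walk exactly when:

- each $j$ occurs $mk_j$ times in the lists altogether, and
- from every $i\neq r$ with a nonempty list, following last entries leads to $r$.

These conditions depend only on the multiset and the last entry of each list. Given that no draw fails, the draws at $i$ are exchangeable, and so are the indices within a draw. Given the multiset, the last entry is therefore a uniformly random element of it. Hence the probability of the event is unchanged if every list is shuffled uniformly.

Let $(j_1,\dots,j_n)$, with $n=mk_i$, have multiplicity vector $\nu$. The probability that no draw at $i$ fails and that the shuffled list equals this sequence is
$$\frac{[\mathbf x^\nu]F_i^{k_i}}{R^{k_i}}\cdot\frac{\nu_1!\cdots\nu_d!}{n!}=\frac{F_i(\partial_i)^{k_i}}{R^{k_i}(mk_i)!}\,z_{ij_1}\cdots z_{ij_n}.$$
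Multiply over $i$, then sum over closed walks from $r$, over $(k_i)$ and over $r$. The operator indexed by $(k_i)$ annihilates every walk that does not leave each $i$ exactly $mk_i$ times. So by Theorem 7 the sum is $\operatorname{tr}_k(\mathcal A)/R^k$. Dividing by $d$ accounts for the random start. ∎

**Corollary 16 (Estrada index).** *The Estrada index of an $N$-uniform hypergraph of maximum degree $\Delta\ge1$ can be approximated within a factor $1\pm\epsilon$, with probability at least $1-\delta$, using $O(N\Delta e^\Delta\epsilon^{-2}\log(2/\delta))$ queries in expectation. The expected running time is polynomial when $\Delta=O(\log d)$.*

*Proof.* Take $R=\Delta$ and $W_0=1$, and draw $k$ from the Poisson distribution with mean $\Delta$. Then $E[W_k]=e^{-\Delta}\operatorname{tr}\exp(\mathcal A)/d$, and the term $k=0$ shows that this is at least $e^{-\Delta}$. By the Chernoff bound, $\lceil3e^\Delta\epsilon^{-2}\log(2/\delta)\rceil$ samples suffice. ∎

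## 5. Which spectral sums can be estimated

*Proof of Theorem 4(1).* By Fejér's theorem and the maximum principle, there is a real polynomial $p$ with $|\varphi-\operatorname{Re}p|\le\epsilon/2$ on the closed disc. Apply Corollary 13 to $p$, with $R=1$ and $r=2$. ∎

For the converse, we hide one bit at the end of a chain of vectors. That bit will then decide whether many eigenvalues lie at a point or on a circle around it.

Let $J\ge6$, $n=32J$ and $\eta=1/(6n)$. Let $\mathbf h_1,\dots,\mathbf h_J\in\mathbb R^n$ be independent standard Gaussian vectors with span $U$. Let $\boldsymbol\Gamma$ be an independent $(n+1)\times n$ standard Gaussian matrix. For $\beta\in\{0,1\}$, define the linear map $\mathbf M_\beta:\mathbb R^n\to\mathbb R^n\times\mathbb R$ by
$$\mathbf M_\beta\mathbf h_j=(\eta\mathbf h_{j+1},0)\ \ (j<J),\qquad\mathbf M_\beta\mathbf h_J=(\mathbf 0,\beta\eta),\qquad\mathbf M_\beta=\boldsymbol\Gamma\ \text{ on }U^\perp .$$

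**Lemma 17.** *Suppose an adaptive algorithm is given $\mathbf h_1$ and computes fewer than $J$ products with $\mathbf M_\beta$. Its output distributions for $\beta=0$ and $\beta=1$ are within total variation distance $1/10$.*

*Proof.* We may fix the algorithm's random choices and give it extra information, as follows. In round $s<J$, let
$$V_s=\operatorname{span}(\mathbf h_1,\dots,\mathbf h_s,\mathbf v_1,\dots,\mathbf v_{s-1}).$$
The algorithm submits a unit vector $\mathbf v_s\perp V_s$, and receives $\mathbf M_\beta\mathbf v_s$ and $\mathbf h_{s+1}$. It then knows $\mathbf M_\beta$ on $V_s+\mathbb R\mathbf v_s$, so one round can simulate any product.

Decompose
$$\mathbf v_s=\mathbf p_s+\sum_{j>s}c_{s,j}\mathbf h_j+\mathbf w_s,\qquad\mathbf p_s\in V_s,\quad\mathbf w_s\perp V_s+U. \tag{8}$$
Condition on all the $\mathbf h_j$ and on the earlier answers. Then $\mathbf M_\beta\mathbf p_s$ is determined by linearity, through a formula that does not involve $\beta$. The matrix $\boldsymbol\Gamma$ has been observed only on vectors orthogonal to $\mathbf w_s$. So the answer is Gaussian with covariance $\|\mathbf w_s\|_2^2\,\mathbf I$ and mean
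$$\mathbf M_\beta\mathbf p_s+\boldsymbol\mu_s,\qquad\boldsymbol\mu_s=\sum_{j>s}c_{s,j}\mathbf M_\beta\mathbf h_j .$$
Define an *ideal game* in which the answers are generated by the same rule with $\boldsymbol\mu_s$ omitted. This game does not depend on $\beta$.

We claim that, in the ideal game, the Gram matrix of $(\mathbf h_1,\dots,\mathbf h_J,\mathbf v_1,\dots,\mathbf v_s)$ is almost surely nonsingular and has a law independent of the algorithm. We use induction on $s$.

Given the history before round $s$, the density of $(\mathbf h_j)_{j>s}$ is proportional to the Gaussian prior times the densities of the earlier answers. The latter depend on these vectors only through $\mathbf p_{s'}$ and $\|\mathbf w_{s'}\|_2$ for $s'<s$. By (8), those quantities are unchanged if we apply to $(\mathbf h_j)_{j>s}$ an orthogonal map fixing $V_s$ pointwise. So the conditional law is invariant under such maps.

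We may therefore replace $\mathbf v_s$ by a uniform unit vector in $V_s^\perp$ without changing the law of the Gram matrix. After this replacement, the conditional law of the new Gram matrix depends only on the previous one. It is nonsingular almost surely because $2J<n$. This proves the claim.

To bound functions of the Gram matrix, we may now assume that $\mathbf v_s$ is the normalized projection onto $V_s^\perp$ of a fresh Gaussian vector $\boldsymbol\gamma_s$. By Lemma 8, except with probability $2e^{-J}$, the matrix $[\mathbf h_1,\dots,\mathbf h_J,\boldsymbol\gamma_1,\dots,\boldsymbol\gamma_s]$ has all singular values in $[\sqrt n/2,\,3\sqrt n/2]$. By (8), $\mathbf w_s$ is a combination of its columns in which $\mathbf h_j$ has coefficient $-c_{s,j}$ for $j>s$. Hence
$$\|\mathbf w_s\|_2\ge\tfrac12\sqrt n\,\|\mathbf c_s\|_2,\qquad\|\boldsymbol\mu_s\|_2\le2\eta\sqrt n\,\|\mathbf c_s\|_2 .$$
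Both inequalities depend only on the Gram matrix. So for every algorithm they hold in the ideal game except with probability $2e^{-J}$.

When they hold, the real and ideal answers are within total variation distance $\|\boldsymbol\mu_s\|_2/(2\|\mathbf w_s\|_2)\le2\eta$. Coupling the games round by round puts each real game within $J(2\eta+2e^{-J})$ of the ideal one. The two real games are therefore within $1/48+4Je^{-J}\le1/10$ of each other. ∎

*Proof of Theorem 4(2).* A continuous function is harmonic if, at every point, it has the mean value property along some sequence of radii tending to zero [29, Ch. 1]. Hence there are $|z_0|<1$ and $r_0>0$ such that
$$\Phi(r)=\frac1{2\pi}\int_0^{2\pi}\varphi(z_0+re^{\mathrm i\theta})\,d\theta-\varphi(z_0)\neq0\qquad\text{for all }0<r\le r_0 .$$
Choose $q\ge3$ with $|z_0|<\cos(\pi/q)$, and put $\omega=e^{2\pi\mathrm i/q}$. Then $z_0=\sum_{j=0}^{q-1}\tau_j\omega^j$ for some $\tau_j\ge0$ with $\sum\tau_j<1$. Decrease $r_0$ so that $\sum\tau_j+2r_0\le1$. Let $\gamma>0$ be the minimum of $|\Phi|$ on $[r_0/2,r_0]$. These constants depend only on $\varphi$.

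*From the bit to a circle.* Let $d$ be large. Put $d'=\lfloor d/q\rfloor$, $J=\lfloor d'/(8\log_2d')\rfloor$ and $\ell=d'-n$, where $n=32J=o(d)$. Write $\mathbf M_\beta\mathbf v=(\mathbf B\mathbf v,\mathbf a^T\mathbf v)$. On $\mathbb R^n\times\mathbb R^\ell$ define
$$\mathbf T_\beta(\mathbf v,\boldsymbol\xi)=(\eta\mathbf B\mathbf v+\eta\xi_\ell\mathbf h_1,\ \eta\,\mathbf a^T\mathbf v,\ \xi_1,\dots,\xi_{\ell-1}).$$
By Lemma 8, with probability $1-o(1)$ we have $\|\mathbf M_\beta\|_2\le\|\boldsymbol\Gamma\|_2+4\eta\le4\sqrt n$ and $\|\mathbf h_1\|_2\le2\sqrt n$. On this event, every absolute row sum of $\mathbf T_\beta$ is at most $1$.

By construction, $\mathbf a^T\mathbf B^j\mathbf h_1$ equals $\beta\eta^J$ for $j=J-1$, and is zero for all other $j$. A Schur complement gives
$$\det(\lambda\mathbf I-\mathbf T_\beta)=\det(\lambda\mathbf I-\eta\mathbf B)\bigl(\lambda^\ell-\beta\eta^{2J+1}\lambda^{-J}\bigr).$$
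Thus $\mathbf T_0$ has at least $\ell$ zero eigenvalues. The matrix $\mathbf T_1$ has $\ell+J$ eigenvalues equally spaced on the circle of radius $\rho=\eta^{(2J+1)/(\ell+J)}$. For large $d$ we have $\eta\ge1/d'$ and $(2J+1)\log_2d'\le\ell$, so $1/2\le\rho\le1$.

*Moving the circle to $z_0$.* Let $\mathbf S$ be the $q\times q$ cyclic shift, and put
$$\mathbf C=\sum_j\tau_j\mathbf S^j,\qquad\mathbf P=\frac2q\sum_j\cos(2\pi j/q)\,\mathbf S^j,\qquad\mathbf A_\beta=\mathbf C\otimes\mathbf I+r_0\mathbf P\otimes\mathbf T_\beta .$$
Pad $\mathbf A_\beta$ with zeros to size $d$. It is real, and on the event above its absolute row sums are at most $1$.

The matrix $\mathbf P$ projects onto the eigenvectors of $\mathbf S$ with eigenvalues $\omega^{\pm1}$, on which $\mathbf C$ acts as $z_0$ and $\bar z_0$. So the spectrum of $\mathbf A_\beta$ consists of $z_0+r_0\lambda$ and $\bar z_0+r_0\lambda$, for $\lambda$ in the spectrum of $\mathbf T_\beta$, together with a fixed list of numbers.

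*The tensor.* Let $\mathcal A_\beta$ have entries $a_{j,\dots,j,i}=(\mathbf A_\beta)_{ij}$ and zeros elsewhere. Then $F(\mathbf x)=\mathbf A_\beta\mathbf x^{[m]}$, so $\|\mathcal A_\beta\|\le1$ on the same event. By Theorem 5(a), its eigenvalues are those of $\mathbf A_\beta$, each repeated $m^{d-1}$ times. The uniform continuity and conjugation symmetry of $\varphi$ give
$$\frac1d\operatorname{tr}\varphi(\mathcal A_\beta)=C_d+\frac{2\beta}q\,\Phi(r_0\rho)+o(1),$$
uniformly on that event, where $C_d$ is deterministic and independent of $\beta$.

Take $\epsilon=\gamma/(2q)$. For large $d$, an estimate within $\epsilon d$ determines $\beta$. So a valid algorithm recovers $\beta$ with probability at least $2/3-o(1)$ in both cases.

A query to $\mathcal A_\beta$ returns $\mathbf A_\beta(\mathbf v^{(1)}*\dots*\mathbf v^{(m)})$. This can be computed from $\mathbf h_1$ and $q$ products with $\mathbf M_\beta$. By Lemma 17, the algorithm needs at least $J/q=\Omega(d/\log d)$ queries. ∎

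## 6. Conclusion & open questions

Although a tensor has exponentially many eigenvalues, each of their power sums has an unbiased estimator whose query count does not depend on the dimension. On the unit ball of $\|\cdot\|$, the continuous spectral sums with dimension-free estimators are exactly the harmonic ones. Several questions remain.

*a)* The hard tensors in Theorem 4 come from non-normal matrices and are not symmetric. For symmetric matrices, every continuous $\varphi$ can be estimated. We do not know which behaviour holds for symmetric tensors of order $N\ge3$.

*b)* Theorem 15 removes the factor $2^k$ only for nonnegative symmetric tensors. Can error $\epsilon dR^k$ be reached with $\mathrm{poly}(N,k,1/\epsilon)$ queries for all tensors?

*c)* Does the $\sqrt d$ error bound of Theorem 12 hold without symmetry?

*d)* Our analysis assumes exact arithmetic, and we report no experiments. The numerical behaviour of the recursion (1) remains to be studied.

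## References

[1] B. D. Verma, R. Pratap, K. Kang, Stochastic trace and diagonal estimator for tensors, arXiv:2510.22157.

[2] M. F. Hutchinson, A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines, Commun. Stat. Simul. Comput. 18 (1989).

[3] C. Bekas, E. Kokiopoulou, Y. Saad, An estimator for the diagonal of a matrix, Appl. Numer. Math. 57 (2007).

[4] T. Iitaka, T. Ebisuzaki, Random phase vector for calculating the trace of a large matrix, Phys. Rev. E 69 (2004).

[5] L. Qi, Eigenvalues of a real supersymmetric tensor, J. Symb. Comput. 40 (2005).

[6] L.-H. Lim, Singular values and eigenvalues of tensors: a variational approach, IEEE CAMSAP, 2005.

[7] S. Hu, Z. Huang, C. Ling, L. Qi, On determinants and eigenvalue theory of tensors, J. Symb. Comput. 50 (2013).

[8] L. Sun, H. Zhou, C. Bu, Estrada index of hypergraphs via eigenvalues of tensors, arXiv:2107.03837.

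[9] I. Han, D. Malioutov, J. Shin, Large-scale log-determinant computation through stochastic Chebyshev expansions, ICML, 2015.

[10] S. Ubaru, J. Chen, Y. Saad, Fast estimation of tr(f(A)) via stochastic Lanczos quadrature, SIAM J. Matrix Anal. Appl. 38 (2017).

[11] C. Musco, C. Musco, R. Shah, J. Urschel, N. West, Spectral density estimation for normal matrices, arXiv:2605.31430.

[12] A. Morozov, Sh. Shakirov, Analogue of the identity Log Det = Trace Log for resultants, J. Geom. Phys. 61 (2011).

[13] J.-Y. Shao, L. Qi, S. Hu, Some new trace formulas of tensors with applications in spectral hypergraph theory, Linear Multilinear Algebra 63 (2015).

[14] G. J. Clark, J. N. Cooper, A Harary–Sachs theorem for hypergraphs, arXiv:1812.00468.

[15] H. Sharma, S. Nayak, A. Singh, Sharp spectral bounds for symmetric positive definite tensors via multiple algebraic invariants, arXiv:2607.08113.

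[16] A. Barvinok, Computing permanents of complex diagonally dominant matrices and tensors, arXiv:1801.04191.

[17] A. Morozov, Sh. Shakirov, Resultants and contour integrals, arXiv:0807.4539.

[18] V. Dolotin, A. Morozov, Introduction to Non-Linear Algebra, World Scientific, 2007.

[19] D. Cohen-Steiner, W. Kong, C. Sohler, G. Valiant, Approximating the spectrum of a graph, KDD, 2018.

[20] S. Chewi, J. de Dios Pont, J. Li, C. Lu, S. Narayanan, Query lower bounds for log-concave sampling, arXiv:2304.02599.

[21] M. Dereziński, E. N. Epperly, R. A. Meyer, The matrix-vector complexity of Ax = b, arXiv:2602.04842.

[22] X. Sun, D. P. Woodruff, G. Yang, J. Zhang, Querying a matrix through matrix-vector products, arXiv:1906.05736.

[23] L. N. Trefethen, M. Embree, Spectra and Pseudospectra, Princeton University Press, 2005.

[24] D. Cox, J. Little, D. O'Shea, Using Algebraic Geometry, 2nd ed., Springer, 2005.

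[25] J.-P. Jouanolou, Le formalisme du résultant, Adv. Math. 90 (1991).

[26] K. R. Davidson, S. J. Szarek, Local operator theory, random matrices and Banach spaces, in: Handbook of the Geometry of Banach Spaces, vol. 1, 2001.

[27] B. Grenet, P. Koiran, N. Portier, The multivariate resultant is NP-hard in any characteristic, MFCS, 2010.

[28] T. van Aardenne-Ehrenfest, N. G. de Bruijn, Circuits and trees in oriented linear graphs, Simon Stevin 28 (1951).

[29] S. Axler, P. Bourdon, W. Ramey, Harmonic Function Theory, 2nd ed., Springer, 2001.
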